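# Least Squares Estimation of the Tail Index of an Elliptical Copula: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a corrected form of Kostadinov's theorem on the least squares estimator of the tail index of a regularly varying elliptical copula. Every minimizer is a weighted mean of the estimates obtained from the single pairs of components. Existence, consistency and asymptotic normality follow from this observation under the original assumptions. Two assertions of the printed theorem cannot be kept: its variance formula lacks a square, and almost sure uniqueness at every sample size fails in each dimension $d\ge3$. We give a counterexample to the latter. We prove that uniqueness holds with probability tending to one, and almost surely if $d=2$ or the input estimates have a joint density.

**AMS Mathematics Subject Classification:** 62G32, 62H12, 62F12

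**Keywords:** elliptical copula, least squares, tail dependence, weighted mean

## 1 Introduction

For a heavy-tailed elliptical copula, the tail dependence coefficient of two components is a known function of their Kendall's tau and of a tail index $\alpha$ common to all pairs (see Hult and Lindskog [6]). Kostadinov [9] estimates $\alpha$ by fitting this function to all pairs by least squares. The main result of that paper, Proposition 3.2, assumes consistent input estimates in the admissible range and asserts that:

(1) the minimizer exists and is unique a.s. for every sample size;

(2) it is consistent;

(3) it is asymptotically normal if the input estimates are.

The proof in [9] starts from a monotonicity lemma, obtained by a sign analysis in two variables. It then uses an auxiliary interpolating function for uniqueness, the limit of the criterion for consistency, and two Taylor expansions for normality. We know of no other proof written for this estimator. The closest general results we know are Theorems 2.1 and 2.2 of Einmahl et al. [5], on least squares for parametric tail dependence models. They assume identifiability and rank conditions, involve no plug-in estimate of Kendall's tau, and give uniqueness with probability tending to one. For a bivariate plug-in estimator see Krajina [10].

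Our proof rests on one identity. Each pair of components determines its own estimate of $\alpha$, and the normal equation says that *every minimizer is a convex combination of these pairwise estimates*. Consistency is then immediate, and normality follows from Slutsky's lemma. We need no theorem on the convergence of minimizers and no expansion with a random Hessian. The monotonicity lemma also reduces to one formula.

The printed statement cannot be proved in its entirety, because its uniqueness clause is false. We prove all its other assertions under the original hypotheses, with a slip in the variance formula corrected. We disprove that clause and supply replacements for it.

Several ingredients are not new. The pairwise estimates appear in [9], where they serve to prove existence. Klüppelberg et al. [8] define a different estimator by inverting bivariate relations and averaging. For linear least squares, the representation as a mean of exact fits goes back to Jacobi [7]. See Chow and Kasahara [3] for its analogue for linear moment conditions, and Barczy and Páles [1] for estimators viewed as generalized means. Almost sure uniqueness for data with a density is known in much greater generality (see Pázman [12] and Cox [4]). We prove the case we need by the standard exchange argument of monotone comparative statics (see Topkis [13]).

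Section 2 recalls the model. Section 3 contains the theorem and its proof, Section 4 the counterexample, and Section 5 a summary. No result of [9] is used.

## 2 Model and preliminary results

Let $X=(X_1,\dots,X_d)$, $d\ge2$, have the same copula as an elliptical vector $Y=RAU$, both vectors having continuous marginals. Here $U$ is uniform on a unit sphere, $R\ge0$ is independent of $U$, and $A$ is a deterministic matrix whose rows we may take to be unit vectors. We assume that for some $0<\alpha^*<\infty$,

$$\lim_{u\to\infty}\frac{P(R>su)}{P(R>u)}=s^{-\alpha^*},\qquad s>0 .$$

Number the pairs $i<j$ by $k=1,\dots,m$, where $m=d(d-1)/2$. Let $\tau_k^*$ be Kendall's tau of the $k$-th pair, that is, the probability of concordance minus that of discordance for two independent copies. Let $\lambda_k^*=\lim_{u\downarrow0}C_k(u,u)/u$ be its lower tail dependence coefficient, where $C_k$ is its copula.

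For $\alpha>0$ and $\tau\in[-1,1]$ define

$$\ell(\alpha,\tau)=\frac{\int_x^{\pi/2}\cos^\alpha t\,dt}{\int_0^{\pi/2}\cos^\alpha t\,dt},\qquad x=\frac\pi4(1-\tau). \tag{2.1}$$

A prime always denotes differentiation in $\alpha$. For each integer $j\ge0$, the function $(\log\cos t)^j\cos^\alpha t$ is bounded, locally uniformly in $\alpha>0$. Hence we may differentiate under the integrals. The function $\ell$ is smooth for $|\tau|<1$, and $\ell,\ell',\ell''$ are jointly continuous up to $\tau=\pm1$.

The estimator is based on the following known identity (see Hult and Lindskog [6] and Lindskog et al. [11]). It is quoted without proof in [9]. We include the standard argument, which uses the idea of Breiman [2], only for completeness.

**Proposition 2.1.** *For every $k$ we have $\lambda_k^*=\ell(\alpha^*,\tau_k^*)$.*

*Proof.* Both coefficients depend only on the copula, so we work with the corresponding pair $(Y_i,Y_j)$. If $Y_i=\pm Y_j$, then $(\tau_k^*,\lambda_k^*)$ is $(1,1)$ or $(-1,0)$, and the claim holds.

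Otherwise let $2x\in(0,\pi)$ be the angle between rows $i$ and $j$ of $A$. Projecting $U$ onto their plane gives

$$(Y_i,Y_j)=RS\,\big(\cos(\phi-x),\cos(\phi+x)\big),$$

where $R$, $S\in(0,1]$ and $\phi$ are independent and $\phi$ is uniform on $(-\pi,\pi)$. By rotation invariance, the difference of two independent copies has the same form with another positive radius. The two cosines have opposite signs with probability $2x/\pi$. Thus $\tau_k^*=1-4x/\pi$, in agreement with (2.1).

For a random variable $V\le1$ independent of $R$, bounded convergence gives $P(RV>u)/P(R>u)\to E[V_+^{\alpha^*}]$. The smaller of the two cosines is $\cos(|\phi|+x)$. Since $Y$ is symmetric and $Y_i,Y_j$ have the same law,

$$\lambda_k^*=\lim_{u\to\infty}\frac{P(\min(Y_i,Y_j)>u)}{P(Y_j>u)}=\frac{E[(\cos(|\phi|+x))_+^{\alpha^*}]}{E[(\cos\phi)_+^{\alpha^*}]}=\ell(\alpha^*,\tau_k^*).\qquad\square$$

## 3 Estimation methodology

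**Lemma 3.1.** *Let $|\tau|<1$. Then $\ell'(\alpha,\tau)<0$ for all $\alpha>0$, and $\ell(\cdot,\tau)$ maps $(0,\infty)$ onto $(0,\frac{1+\tau}2)$.*

*Proof.* With $h(t)=\cos t/\cos x$ we have

$$\frac{\ell}{1-\ell}=\frac{\int_x^{\pi/2}h(t)^\alpha\,dt}{\int_0^x h(t)^\alpha\,dt}.$$

In the numerator $h<1$, so the numerator has a negative derivative and tends to $0$ as $\alpha\to\infty$. In the denominator $h>1$, so the denominator has a positive derivative. Hence $\ell'<0$, and $\ell\to0$ as $\alpha\to\infty$. As $\alpha\to0$, (2.1) gives $\ell\to1-2x/\pi=(1+\tau)/2$. $\square$

The admissible inputs form the open set

$$\Theta=\Big\{\theta=(\tau_k,\lambda_k)_{k=1}^m:\ |\tau_k|<1,\ 0<\lambda_k<\tfrac{1+\tau_k}{2}\text{ for all }k\Big\},$$

and the criterion to be minimized over $\alpha>0$ is

$$G(\alpha,\theta)=\sum_{k=1}^m\big(\ell(\alpha,\tau_k)-\lambda_k\big)^2 .$$

The matrix criterion of [9] equals $2G$, since it counts each pair twice.

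We assume $|\tau_k^*|<1$ for all $k$. This is implicit in [9], where the fitted matrix is defined only for such values. Remark 3.3 treats the remaining cases. Put

$$b_k=\ell'(\alpha^*,\tau_k^*)<0,\qquad c_k=\partial_\tau\ell(\alpha^*,\tau_k^*),\qquad B=\sum_kb_k^2,\qquad g=\frac1B\,(-b_kc_k,\ b_k)_{k=1}^m\in\mathbb R^{2m}.$$

**Proposition 3.2.** *In the model of Section 2, with all $|\tau_k^*|<1$, let $\widehat\theta^n=(\widehat\tau_k^n,\widehat\lambda_k^n)_{k=1}^m$ lie in $\Theta$ a.s. and converge in probability to $\theta^*=(\tau_k^*,\lambda_k^*)_{k=1}^m$. Then:*

*(1) For every $n$, the function $G(\cdot,\widehat\theta^n)$ a.s. attains its minimum on $(0,\infty)$, and a minimizer can be chosen measurably. Let $\widehat\alpha^n$ be any such choice.*

*(2) $\widehat\alpha^n\xrightarrow{P}\alpha^*$.*

*(3) If $r_n(\widehat\theta^n-\theta^*)\xrightarrow{d}N(0,\Sigma)$ with $\Sigma$ non-degenerate and $r_n\to\infty$ (for instance $r_n=\sqrt n$), then*

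$$r_n(\widehat\alpha^n-\alpha^*)\xrightarrow{d}N(0,\sigma),\qquad \sigma=g^{\mathrm T}\Sigma g>0 .$$

*(4a) The minimizer is unique with probability tending to one.*

*(4b) For a fixed $n$, the minimizer is a.s. unique if $d=2$. It is also a.s. unique if, for some $k$, the conditional law of $\widehat\lambda_k^n$ given the other coordinates of $\widehat\theta^n$ a.s. has no atoms. This holds in particular if $\widehat\theta^n$ has a density.*

*Proof.* By Lemma 3.1, for $\theta\in\Theta$ the equation $\ell(a,\tau_k)=\lambda_k$ has exactly one root $a_k=a_k(\theta)$. This root is smooth in $\theta$ by the implicit function theorem. By Proposition 2.1, $\theta^*\in\Theta$ and $a_k(\theta^*)=\alpha^*$ for all $k$.

Writing $\ell(\alpha,\tau_k)-\ell(a_k,\tau_k)$ as an integral of $\ell'$, we obtain

$$G'(\alpha,\theta)=2\sum_k w_k\,(\alpha-a_k),\qquad w_k=\ell'(\alpha,\tau_k)\int_0^1\ell'\big(a_k+s(\alpha-a_k),\tau_k\big)\,ds. \tag{3.1}$$

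The weights $w_k=w_k(\alpha,\theta)$ are positive and continuous, and $w_k(\alpha^*,\theta^*)=b_k^2$.

(1) By (3.1), $G'<0$ to the left of $\min_ka_k$ and $G'>0$ to the right of $\max_ka_k$. So $G(\cdot,\theta)$ attains its minimum, and every minimizer $\alpha$, being a zero of $G'$, satisfies

$$\alpha=\sum_kp_k\,a_k,\qquad p_k=\frac{w_k(\alpha,\theta)}{\sum_jw_j(\alpha,\theta)}. \tag{3.2}$$

As $\theta$ varies, the minimizers stay locally in a compact subset of $(0,\infty)$, and limits of minimizers are minimizers. Hence the smallest and the largest minimizer are semicontinuous, and thus measurable, functions of $\theta$.

(2) By (3.2) and the continuity of the $a_k$,

$$|\widehat\alpha^n-\alpha^*|\le\max_k|a_k(\widehat\theta^n)-a_k(\theta^*)|\xrightarrow{P}0 .$$

(3) By (2), the weights $\widehat p_k^{\,n}=p_k(\widehat\alpha^n,\widehat\theta^n)$ converge in probability to $b_k^2/B$. So (3.2) and the differentiability of the $a_k$ give

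$$r_n(\widehat\alpha^n-\alpha^*)=\sum_k\widehat p_k^{\,n}\,r_n\big(a_k(\widehat\theta^n)-a_k(\theta^*)\big)=\Big(\sum_k\frac{b_k^2}{B}\nabla a_k(\theta^*)\Big)^{\mathrm T}r_n(\widehat\theta^n-\theta^*)+o_P(1).$$

The root $a_k$ depends only on $(\tau_k,\lambda_k)$. Differentiating $\ell(a_k,\tau_k)=\lambda_k$ shows that its partial derivatives at $\theta^*$ are $(-c_k/b_k,\,1/b_k)$. Thus the vector in the large parentheses is $g\neq0$, and Slutsky's lemma gives (3).

(4a) All residuals vanish at $(\alpha^*,\theta^*)$, so $G''(\alpha^*,\theta^*)=2B>0$. By continuity there are an open interval $I\ni\alpha^*$ and a neighbourhood $W$ of $\theta^*$ such that $G(\cdot,\theta)$ is strictly convex on $I$ for $\theta\in W$. Apply (2) to the smallest and the largest minimizer. With probability tending to one both lie in $I$ and $\widehat\theta^n\in W$, in which case they coincide.

(4b) If $d=2$, then (3.2) reads $\alpha=a_1$. In the other case, fix all coordinates of $\theta$ except $\lambda_k=y$, and write $G_y$ for the criterion. If $y<z$, and $\alpha$ minimizes $G_y$ while $\beta$ minimizes $G_z$, then

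$$0\le G_y(\beta)-G_y(\alpha)+G_z(\alpha)-G_z(\beta)=2(z-y)\big(\ell(\beta,\tau_k)-\ell(\alpha,\tau_k)\big).$$

Hence $\beta\le\alpha$ by Lemma 3.1. The open intervals between the smallest and the largest minimizer of $G_y$ are therefore disjoint for different $y$, so only countably many are non-empty. By assumption, the corresponding values of $y$ have conditional probability zero. $\square$

**Remark 3.3.** The proposition remains true if some $\tau_j^*=\pm1$, provided $|\tau_k^*|<1$ for at least one $k$. Parts (1) and (4b) do not involve $\theta^*$. The hypothesis of (3) cannot hold, because $\widehat\tau_j^n-\tau_j^*$ has constant sign. For (2), observe that

$$\big(\ell(\widehat\alpha^n,\widehat\tau_k^n)-\widehat\lambda_k^n\big)^2\le G(\widehat\alpha^n,\widehat\theta^n)\le G(\alpha^*,\widehat\theta^n)\xrightarrow{P}0 .$$

Thus $(\widehat\tau_k^n,\ell(\widehat\alpha^n,\widehat\tau_k^n))\xrightarrow{P}(\tau_k^*,\lambda_k^*)$, and applying the continuous function $a_k$ to this pair gives (2). The proof of (4a) is unchanged.

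If all $\tau_k^*=\pm1$, the copula does not depend on $R$, so $\alpha^*$ is not identifiable. $\square$

**Remark 3.4.** At $(\alpha^*,\theta^*)$ we have $G''=2B$ and $\nabla_\theta G'=-2Bg$. Therefore

$$\sigma=\frac{(\nabla_\theta G')^{\mathrm T}\,\Sigma\,\nabla_\theta G'}{(G'')^2}.$$

This is formula (3.9) of [9], except that the square in the denominator is missing there. Equation (3.8) of [9] shows that the omission is a slip. $\square$

## 4 A counterexample

We show that for $d\ge3$ the additional condition in (4b) cannot simply be dropped. When one pair is much more strongly correlated than the others, the curve of fitted values is nearly L-shaped, and an input can be equally close to both legs.

**Example 4.1.** Let $d\ge3$, so that $\kappa=\sqrt{m-1}>1$. By Lemma 3.1, the function $q(\alpha)=\kappa\,\ell(\alpha,0)$ decreases from $\kappa/2$ to $0$. Choose $\alpha_0<\alpha_1$ with

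$$q(\alpha_0)=0.5,\qquad q(\alpha_1)=0.1 .$$

As $\tau$ runs from $-1$ to $1$, $\ell(\alpha_1,\tau)$ runs from $0$ to $1$. So we can choose $\tau_1\in(-1,1)$, and then $\alpha_2>\alpha_1$, such that $f=\ell(\cdot,\tau_1)$ satisfies

$$f(\alpha_1)=0.9,\qquad f(\alpha_2)=0.4 .$$

For $y\in[0.4,0.6]$, let $\theta_y$ have first pair $(\tau_1,y)$ and all other pairs equal to $(0,\,0.5/\kappa)$. Then $\theta_y\in\Theta$, and

$$G(\alpha,\theta_y)=(f(\alpha)-y)^2+(q(\alpha)-0.5)^2 .$$

All roots $a_k(\theta_y)$ lie in $[\alpha_0,\alpha_2]$, and by (3.2) so do all global minimizers.

Let $M_-(y)$ and $M_+(y)$ be the minima of $G(\cdot,\theta_y)$ on $[\alpha_0,\alpha_1]$ and $[\alpha_1,\alpha_2]$. Both are continuous in $y$. On the first interval $0.9\le f<1$, and $q$ takes the value $0.5$. On the second $0<q\le0.1$, and $f$ takes the value $y$. Hence

$$(0.9-y)^2\le M_-(y)<(1-y)^2,\qquad 0.16\le M_+(y)<0.25 .$$

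It follows that $M_-(0.4)>M_+(0.4)$ and $M_-(0.6)<M_+(0.6)$. So for some $y_0$ we have $M_-(y_0)=M_+(y_0)<0.25$. On the other hand,

$$G(\alpha_1,\theta_{y_0})\ge0.3^2+0.4^2=0.25 .$$

Thus $G(\cdot,\theta_{y_0})$ has a global minimizer strictly on each side of $\alpha_1$. The Kendall's taus of this input belong to a positive definite correlation matrix, since at most one pair is correlated and $|\tau_1|<1$.

Now take any estimates satisfying the hypotheses of Proposition 3.2, based on i.i.d. copies $X^{(1)},\dots,X^{(n)}$ of $X$. Replace $\widehat\theta^n$ by $\theta_{y_0}$ on the event that $X_1^{(1)}=\max_{i\le n}X_1^{(i)}$, which has probability $1/n$. The modified estimates lie in $\Theta$, are consistent, and keep any limit law that the original ones had. They therefore satisfy the hypotheses of Proposition 3.2 in [9]. Yet for every $n$, uniqueness fails with probability at least $1/n$. $\square$

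**Remark 4.2.** The uniqueness argument in [9] breaks down where its auxiliary function $F$ is claimed to increase up to the right endpoint of the interpolation interval. At that endpoint $F'$ equals the derivative of the function $H$ used there, which is negative. $\square$

## 5 Conclusions

For a regularly varying elliptical copula with at least one pair that is not perfectly dependent, and for admissible and consistent input estimates, we have shown the following.

(1) The least squares estimator of the tail index exists and is a weighted mean of the pairwise estimates. It is consistent, and it inherits a non-degenerate normal limit from the inputs at the same rate. None of this requires uniqueness.

(2) The minimizer is unique with probability tending to one.

(3) At a fixed sample size, the hypotheses of [9] imply almost sure uniqueness if and only if $d=2$. For $d\ge3$ it suffices that one tail dependence estimate is conditionally atomless. This condition does not cover discrete rank-based estimates, and we do not decide whether a particular such estimate can produce a tie at a given $n$.
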